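# On the Price of Continuous Weight Assignment in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation theorems for neural networks assign weights to each target function, and the most efficient known assignments are discontinuous. The cost of requiring continuity is understood for classical smoothness balls, where it can square the number of weights, but not for general targets. We determine this cost up to a logarithmic factor in $L_p$ for $1\le p\le 2$. One ReLU architecture with $O(WL\log W)$ weights, set by one continuous map, approximates every target as well as the best network with $W$ polynomially bounded weights and depth $L$, up to a constant factor and a polynomially small additive error. Conversely, $\Omega(WL)$ weights are necessary. The upper bound becomes $(WL)^{1+o(1)}$ for $2<p<\infty$ and remains polynomial in the uniform norm. Consequently, for finite $p$ and polynomially bounded weights, discontinuity can at most double the approximation exponent of any function class, and it gains nothing in the exponent at polylogarithmic depth.

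## 1 Introduction

Neural network approximation theory asks how many weights are needed to represent a function to a given accuracy. Every upper bound in this theory defines a *weight assignment*, a map from targets to weights. This map should be continuous if it is to be computed by another network, or if a continuously varying target is to be followed by continuously varying weights. Continuity is also the hypothesis of the classical lower bounds of DeVore, Howard and Micchelli (1989).

Continuity is a real restriction. Best approximation by a fixed architecture is in general discontinuous (Kainen et al., 1999). On Hölder balls of smoothness $r$ in dimension $d$, the optimal exponent of deep ReLU networks is $r/d$ with continuous assignments and $2r/d$ without (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020). The continuous constructions there rely on local polynomial approximation. Many other theorems rely on sampling, thresholding or quantization, and it is not evident that they have continuous counterparts of comparable size. How large can the advantage of discontinuity be on an arbitrary class?

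**In this paper**, we answer this question for every finite $p$, with no assumption on the targets. We construct a single continuous assignment on all of $L_p$ that competes, target by target, with all networks of a given size, depth and weight bound. The required overparameterization factor is essentially the depth of the competitors (Table 1).

| Norm | Weights sufficient | Weights necessary |
|---|---|---|
| $L_p$, $1\le p\le2$ | $O(n)$ | $\Omega(WL)$ |
| $L_p$, $2<p<\infty$ | $n^{1+o(1)}$ | $\Omega(WL)$ |
| uniform | $O(dn^3)$ | $\Omega(WL)$ |

*Table 1. Competing continuously with networks of size $W$ and depth $L$. Here $n=O(WL\log W)$ when the weight bound and the inverse additive error are polynomial in $W$.*

**Contributions.**

1. **An additive bound for ensembles.** We imitate a continuously varying ensemble of $m$ networks, each described by $n$ bits, with $O(m+n)$ continuously varying weights. The uniform norm costs a further factor $d$.
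2. **The price of continuity.** We prove the bounds in Table 1.
3. **Transfer of rates.** For finite $p$, approximation theorems with polynomially bounded weights and polylogarithmic depth hold with continuous assignments and the same exponent.
4. **A converse to the classical lower bound.** In every $L_p$ and in the uniform norm, a continuous parametrization of a class that networks approximate efficiently can be replaced by a continuous weight assignment.

## 2 Previous work

Yarotsky (2017, 2018) and Yarotsky and Zhevnerchuk (2020) quantified the advantage of discontinuous weights on smoothness classes. See DeVore, Hanin and Petrova (2021) for a survey.

For arbitrary compact classes, the closest result is due to Cohen et al. (2022). In a Hilbert space, a class covered by $2^n$ balls of radius $\varepsilon$ has a Lipschitz encoder and decoder with $O(n)$ parameters and error $O(\varepsilon)$. Their decoder is an abstract Lipschitz extension, with no bound on the size of a network computing it, and their bounds in other Banach spaces lose a power of $n$ in the error. We ask only for continuity, but our decoder is a small network and we lose only a constant in the error. Lemma B.2 uses their combination of dimension reduction and Lipschitz extension.

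Dayan, Eitan and Maron (2026) map a compact function class continuously to weights by running the elements of a finite net in parallel and combining them with a partition of unity. For the nets considered here, that construction has size exponential in $n$. We use a sparse version of it in Proposition 6.4.

Our networks also use bit extraction (Bartlett et al., 1998), universal circuits (Valiant, 1976), and medians over shifted grids (Lu et al., 2021; Siegel, 2023). Splitting a cover into disjoint families is classical in dimension theory (Ostrand, 1965). For $p>2$ we adapt the use of localized, iterated Mazur maps from metric embedding theory (Krauthgamer et al., 2025; Naor and Ren, 2025).

## 3 Preliminaries

**Notation.** Let $I=[0,1]^d$, $X_p=L_p(I)$ for $1\le p<\infty$, and $X_\infty=C(I)$. Norms and distances of functions are taken in $X_p$. The letters $c,C$ denote positive absolute constants, and $C_p$ depends only on $p$. We write $\operatorname{clip}(t)=\min(1,\max(0,t))$, $\operatorname{med}$ for the median, and $\Delta(S)$ for the probability vectors on a finite set $S$.

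**Networks.** An *architecture* is a directed acyclic graph with input nodes and one output node, so skip connections are allowed. A hidden node applies ReLU to an affine function of its predecessors, and the output node is affine. The *size* is the number of weights, including biases. The *depth* is the largest number of non-input nodes on a directed path. Weights $\theta$ realize the function $N_\theta$. The operations $\min$, $\max$, $|\cdot|$ and $\operatorname{clip}$ have constant size.

**Competitors.** Fix $W\ge\max(d,2)$, $L\ge1$, $B\ge1$ and $\delta\in(0,1]$. Let $\mathcal N=\mathcal N(W,L,B)$ be the set of functions on $I$ realized by networks of size at most $W$, depth at most $L$, and weights in $[-B,B]$. Their architectures may differ. Put
$$
\Lambda=(BW)^L,\qquad b=\big\lceil L\log_2(2BW)+\log_2(1/\delta)\big\rceil,\qquad n=Wb .
$$
Then $2L\Lambda\,2^{-b}\le\delta$.

## 4 Approximation framework

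**Definition 4.1 (continuous assignment).** A *continuous assignment of size $M$* on $Y\subseteq X_p$ is an architecture of size $M$ together with a continuous map $\Phi:Y\to\mathbb R^M$. Its error at $f$ is $\|f-N_{\Phi(f)}\|$. An assignment on $X_p$ is *$A$-competitive* if
$$
\|f-N_{\Phi(f)}\|\le A\big(\operatorname{dist}(f,\mathcal N)+\delta\big)\qquad\text{for every } f\in X_p .
$$

We build assignments from the following intermediate object.

**Definition 4.2 (sparse partition).** Let $S\subset X_p$ be finite. An *$m$-sparse partition* on $Y$ is a continuous map $\lambda:Y\to\Delta(S)$ whose values have at most $m$ nonzero coordinates. Its *radius* at $f$ is $R_\lambda(f)=\max\{\|f-g\|:\lambda_g(f)>0\}$.

## 5 From sparse partitions to continuous assignments

We first discretize the competitors and place them all in one network.

**Lemma 5.1.** *There is a finite set $S\subset\mathcal N$ with $\log|S|\le Cn$ such that every element of $\mathcal N$ is uniformly within $\delta$ of an element of $S$. Each $g\in S$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz for the $\ell_\infty$ distance on $I$. Moreover, there are numbers $r_g\in[0,1]$ and a network $U(r,x)$ of size at most $Cn$ with $|U|\le\Lambda$ and $U(r_g,\cdot)=g$ on $I$ for every $g\in S$.*

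An $m$-sparse partition describes an ensemble of $m$ networks. The next result shows that we need not evaluate them all.

**Theorem 5.2.** *Let $S$ be as in Lemma 5.1, and let $\lambda$ be an $m$-sparse partition on $Y\subseteq X_p$. There is a continuous assignment on $Y$ with error at most $3R_\lambda(f)+\delta$. Its size is at most $C(m+n)$ if $p<\infty$, and at most $Cd(m+n)$ if $p=\infty$.*

*Proof sketch.* We store the ensemble in $m$ real weights, called registers. A further $m$ weights divide the input domain among the registers, and each input passes its own register to $U$. A register changes its content only while its share of the domain is empty. This fails for inputs near a boundary between two shares. For finite $p$, these inputs have small measure. For $p=\infty$, we enumerate the cells of a fine grid, so that each boundary affects at most one cell. One more weight per boundary stores a suitable output for that cell. ∎

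Both results are proved in Appendix A.

## 6 The price of continuity for individual targets

### 6.1 A factor of the depth is necessary

**Proposition 6.1.** *Let $1\le p\le\infty$, $A\ge1$, $W\ge L\ge C\log(2A)$, $B\ge W^2$ and $\delta\le1/(32A)$. Every $A$-competitive assignment has size at least $cWL/\log(2A)$.*

The proof, in Appendix C, combines bit extraction with the Borsuk–Ulam argument of DeVore et al. (1989). This is the same mechanism as in Yarotsky's separation.

### 6.2 Upper bounds in every norm

We now show that, for finite $p$, this obstruction is essentially the only one.

**Proposition 6.2.** *Let $S\subset X_p$ be finite and nonempty, and let $s\ge\max(3,\log|S|)$. There is an $m$-sparse partition on $X_p$ with $R_\lambda(f)\le C_p(\operatorname{dist}(f,S)+\delta)$ and*
$$
m\le\begin{cases}Cs,&1\le p\le2,\\ s\exp\!\big(C_p(\log\log s)^2\big),&2<p<\infty,\\ Cs^3,&p=\infty.\end{cases}
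$$

*Proof sketch.* We work at one distance scale at a time. We map a neighborhood of $S$ into a Hilbert space so that the image has a small net and distant points stay separated. We then reduce the dimension, triangulate, and take barycentric coordinates. The first map is a snowflake embedding for $p\le2$ and is built from Mazur maps for $2<p<\infty$. For $p=\infty$, it is the square root of a Gibbs distribution on $S$. Appendix B gives the proof. ∎

**Theorem 6.3.** *For every $1\le p\le\infty$ there is a $C_p$-competitive assignment of size*
$$
M\le\begin{cases}Cn,&1\le p\le2,\\ n\exp\!\big(C_p(\log\log n)^2\big),&2<p<\infty,\\ Cdn^3,&p=\infty.\end{cases}
$$

*Proof.* Apply Proposition 6.2 with $s=Cn$ to the set $S$ of Lemma 5.1, and then apply Theorem 5.2. The error bound follows from $\operatorname{dist}(f,S)\le\operatorname{dist}(f,\mathcal N)+\delta$. ∎

**Discussion.** The networks in Theorem 6.3 are deep, and their size depends on $\log B$. Both features can be removed at the cost of a factor of about $W$ (proof in Appendix C).

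**Proposition 6.4.** *Let $1\le p\le2$ and fix an architecture of size $W$ and depth $L$. On $\{f\in X_p:|f|\le1\}$ there is a continuous assignment of depth at most $L+C$ and size at most $CW^2L\log W\log(2/\delta)$, with error at most $C\big(\inf_{\theta\in\mathbb R^W}\|f-N_\theta\|+\delta\big)$.*

## 7 The price of continuity for function classes

### 7.1 Transferring approximation rates

**Corollary 7.1.** *Let $p<\infty$, $K\subseteq X_p$, $\alpha>0$ and $\zeta\in[0,1]$. Suppose that, as $W\to\infty$,*
$$
\sup_{f\in K}\operatorname{dist}\big(f,\mathcal N(W,L_W,B_W)\big)\le W^{-\alpha+o(1)},\qquad L_W\le W^{\zeta+o(1)},\qquad \log B_W\le W^{o(1)} .
$$
*Then there are continuous assignments of size at most $M$ with error at most $M^{-\alpha/(1+\zeta)+o(1)}$ on $K$.*

*Proof.* Take $\delta=W^{-\alpha}$ in Theorem 6.3. The size is at most $W^{1+\zeta+o(1)}$ and the error is at most $W^{-\alpha+o(1)}$. ∎

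Depth never exceeds size, so $\zeta=1$ is always allowed. Thus discontinuity at most doubles the exponent.

The case $\zeta=0$ preserves the exponent. It covers, for example, the rates for piecewise smooth functions of Petersen and Voigtlaender (2018) and the dictionary-based rates of Elbrächter et al. (2021).

For $p\le2$, Theorem 6.3 also preserves the dependence on the dimension. Consider the closed convex hull of the functions $\pm\operatorname{ReLU}(w\cdot x+w_0)$ with $\|w\|_1+|w_0|\le1$. Maurey's lemma (Pisier, 1981) gives $L_2$ error $\varepsilon$ with $W=O(d/\varepsilon^2)$, $L=2$ and $B=1$. Hence $O(d\varepsilon^{-2}\log(2d/\varepsilon))$ continuously assigned weights suffice for this Barron-type class.

### 7.2 A converse to the classical lower bound

Say that $K$ has an *$(m,\varepsilon)$-parametrization* if there are a continuous map $a:K\to\mathbb R^m$ and an arbitrary map $D:\mathbb R^m\to X_p$ with $\|f-D(a(f))\|\le\varepsilon$ on $K$. Every continuous assignment of size $m$ and error $\varepsilon$ is such a parametrization. The converse holds up to the cost of describing the networks.

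**Theorem 7.2.** *Let $1\le p\le\infty$ and $\delta=\varepsilon$. Let $K\subset X_p$ be compact, with an $(m,\varepsilon)$-parametrization, and suppose $\operatorname{dist}(f,\mathcal N)\le\varepsilon$ on $K$. Then $K$ has a continuous assignment with error at most $19\varepsilon$. Its size is at most $C(m+n)$ if $p<\infty$, and at most $Cd(m+n)$ if $p=\infty$.*

No assumption is made on the complexity of $D$. The proof is in Appendix C.

## 8 Conclusion

For every finite $p$, competing continuously with ReLU networks of size $W$, depth $L$ and polynomially bounded weights takes $(WL)^{1+o(1)}$ weights. The doubling of exponents known for Hölder balls is therefore the worst case over all function classes. In the uniform norm, the price is at most polynomial.

**Limitations and future work.** We do not determine the exact price in the uniform norm, where our bounds are $\Omega(WL)$ and $O(dn^3)$. The networks in Theorem 6.3 use skip connections and weights of large magnitude and high precision. We claim neither numerical stability nor an efficient algorithm for the assignment. It remains open whether size close to $WL$ is attainable while keeping the depth close to $L$.

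## A Network constructions

### A.1 Proof of Lemma 5.1

**Rounding.** Let $S$ consist of the functions obtained by rounding all weights of a competitor toward zero to multiples of $2^{-b}$. By induction, a node at depth $\ell$ is bounded by $(BW)^\ell$ on $I$ and is $(BW)^\ell$-Lipschitz. The largest rounding error $e_\ell$ up to depth $\ell$ satisfies
$$e_\ell\le BWe_{\ell-1}+W2^{-b}(BW)^{\ell-1}.$$
Thus $e_L\le L\Lambda2^{-b}\le\delta$.

**A programmable network.** Break sums into partial sums and insert copying gates. A rounded network then becomes a circuit with $k=O(W)$ nodes of in-degree and out-degree at most two. After padding, $k$ is fixed, the inputs come first and the output comes last. Each gate computes $ay+a'y'+a''$, optionally followed by ReLU. Its coefficients have $O(b)$ binary digits, and its value lies in $[-\Lambda,\Lambda]$.

Valiant (1976) constructs an acyclic graph of bounded degree with $O(k\log k)$ nodes, $k$ of them distinguished, that has the following property. Every topologically ordered acyclic graph on $k$ nodes with in-degree and out-degree at most two embeds in it, with its nodes sent in order to the distinguished nodes and its edges sent to edge-disjoint directed paths.

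Place the inputs and programmable gates at the distinguished nodes. Let each edge carry zero, a value entering its tail, or the value computed at its tail. Let each gate take its arguments from its incoming edges. Each such choice is controlled by $O(1)$ bits. Together with the digits of the coefficients, a string $z$ of $O(Wb+W\log W)=O(n)$ bits then selects any $g\in S$. In particular, $\log|S|\le Cn$.

For a bit $z_i$ and $|y|\le\Lambda$,
$$
z_iy=\operatorname{ReLU}\big(y-\Lambda(1-z_i)\big)-\operatorname{ReLU}\big(-y-\Lambda(1-z_i)\big).
$$
Hence each choice costs $O(1)$ weights. Writing a coefficient as a difference of two nonnegative binary numbers, each multiplication costs $O(b)$ weights. So a network of size $O(n)$ computes $g(x)$ from $(z,x)$.

**Unpacking.** Encode $z$ as $r=\sum_i2z_i3^{-i}\in[0,1]$. Then $z_1=\operatorname{clip}(3r-1)$, and $3r-2z_1$ encodes the remaining bits. All bits are thus recovered with $O(n)$ weights. We obtain $U$ by composing the two networks and truncating the output to $[-\Lambda,\Lambda]$. ∎

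### A.2 Proof of Theorem 5.2

**Registers.** Sort the coordinates of $\lambda(f)$ as $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$, padding with zeros, and put
$$
\mu_t=t\big(\lambda_{(t)}-\lambda_{(t+1)}\big),\qquad t=1,\dots,m .
$$
These functions of $f$ are continuous and nonnegative, and they sum to one. Where $\mu_t>0$, the set of the $t$ largest coordinates is well defined, locally constant, and contained in the support of $\lambda(f)$. Let $g_t$ be its first element in a fixed ordering of $S$. Define
$$
r_t=\min(1,2m\mu_t)\,r_{g_t},\qquad
\alpha_t=\frac{(\mu_t-\frac1{2m})_+}{\sum_{t'}(\mu_{t'}-\frac1{2m})_+},\qquad
\tau_t=\alpha_1+\dots+\alpha_t,
$$
with $r_t=0$ where $\mu_t=0$, and $\tau_0=0$. The denominator is at least $1/2$, and all these functions are continuous on $Y$.

Call $t$ *active* if $\alpha_t>0$. For active $t$ we have $U(r_t,\cdot)=g_t$ and $\|f-g_t\|\le R:=R_\lambda(f)$.

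**The switch.** For constants $Q,\kappa>0$, put $T_t=Q\tau_t$ and
$$
\operatorname{Sw}(u)=\sum_{t=1}^m r_t\Big[\operatorname{clip}\Big(\frac{u-T_{t-1}}\kappa\Big)-\operatorname{clip}\Big(\frac{u-T_t}\kappa\Big)\Big].
$$
This is a fixed architecture of size $O(m)$ whose weights are continuous in $f$. Suppose $u\in[0,Q]$ is at distance more than $\kappa$ from all of $T_0,\dots,T_m$. Then $T_{t-1}<u<T_t$ for an active $t$, and
$$
U(\operatorname{Sw}(u),x)=g_t(x).\tag{1}
$$

**The case $p<\infty$.** Take $Q=1$ and $k=b+2$. Let $u(x)$ be the $k$-fold iterate of the tent map $y\mapsto1-|2y-1|$, applied to $x_1$. Our network is $N(x)=U(\operatorname{Sw}(u(x)),x)$, of size $O(m+n)$.

For almost every $x$, define $t(x)$ by $\tau_{t(x)-1}<u(x)<\tau_{t(x)}$, and put $H(x)=g_{t(x)}(x)$. Let $\bar x$ be $x$ with $x_1$ rounded down to a multiple of $2^{-k}$. The iterated tent map sends each dyadic interval of length $2^{-k}$ affinely onto $[0,1]$. So, for uniform $x$, the variable $u(x)$ is uniform and independent of $\bar x$. By (1),
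$$\|N-H\|\le2\Lambda\big(2\kappa(m+1)\big)^{1/p},$$
which is at most $\delta/2$ for a small $\kappa$ independent of $f$.

Fix an active index $t_0$. For active $t$, the function $D_t=g_t-g_{t_0}$ is $2\Lambda$-Lipschitz and has norm at most $2R$. By independence,
$$
\|H-g_{t_0}\|\le\Big(\sum_t\alpha_t\int_I|D_t(\bar x)|^p\,dx\Big)^{1/p}+2\Lambda2^{-k}\le2R+4\Lambda2^{-k}\le2R+\frac\delta2 .
$$
Therefore $\|f-N\|\le3R+\delta$.

**The case $p=\infty$.** For $j\in\{0,\dots,2d\}$, put $y_i=2^bx_i+j/(2d+1)$. Call $j$ *good* for $x$ if every $y_i$ has fractional part at most $1-1/(2d+1)$. Each coordinate excludes at most one $j$, so at least $d+1$ values of $j$ are good.

For each $j$ we build a network of size $O(m+n)$ whose output is within $R+\delta$ of $f(x)$ whenever $j$ is good. The median of these $2d+1$ outputs costs $O(d^2)\le O(dn)$ further weights and has the required accuracy everywhere.

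Let $j$ be good. Starting from $y=y_i$, for $e=b,b-1,\dots,0$ compute
$$
z_e=\operatorname{clip}\big((2d+1)(y-2^e)+1\big),\qquad y\leftarrow y-2^ez_e .
$$
The fractional part of $y$ is preserved, and the $z_e$ are the binary digits of $k_i=\lfloor y_i\rfloor$. The grid point $\hat x=2^{-b}(k_1,\dots,k_d)$ lies in $I$, and $\|\hat x-x\|_\infty\le2^{-b}$. We compute its integer index $u=\sum_i2^{(b+1)(i-1)}k_i$ with $O(db)\le O(n)$ weights. Distinct grid points have distinct indices.

Take $Q=2^{(b+1)d}$ and $\kappa=1/8$. Fix a continuous curve $\Gamma:\mathbb R\to I$ that equals the grid point of index $u'$ on $[u'-\frac14,u'+\frac14]$, for every index $u'$. The map $f\mapsto\bar g=\sum_t\alpha_tg_t\in C(I)$ is continuous. Hence so are the numbers
$$v_t=\bar g(\Gamma(T_t))\in[-\Lambda,\Lambda],\qquad t=0,\dots,m,$$
which we use as biases. The network starts from $o=U(\operatorname{Sw}(u),x)$, and for $t=0,\dots,m$ computes
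$$
\eta_t=\operatorname{clip}\big(2-8|u-T_t|\big),\qquad
o\leftarrow\operatorname{med}\big(o,\;v_t-2\Lambda(1-\eta_t),\;v_t+2\Lambda(1-\eta_t)\big).
$$

If $\eta_t>0$, then $|u-T_t|<1/4$, so $v_t=\bar g(\hat x)$. The update then moves $o$ toward this common value without passing it, and reaches it if $\eta_t=1$. If $\eta_t=0$, the update does nothing, because $|o|\le\Lambda$ throughout.

If some $\eta_t$ equals one, the output is $\bar g(\hat x)$. Otherwise (1) applies, and the output lies between $\bar g(\hat x)$ and $g_t(x)$ for an active $t$. Both numbers are within $R+\Lambda2^{-b}\le R+\delta$ of $f(x)$. ∎

## B Construction of sparse partitions

Fix $S$ and $\varepsilon>0$, and let $Y_\varepsilon=\{f:\operatorname{dist}(f,S)<\varepsilon\}$.

### B.1 Supporting lemmas

**Lemma B.1.** *Let $Y\subseteq Y_\varepsilon$, and let $h:Y\to\mathbb R^k$ be continuous. Suppose $\|h(f)-h(f')\|_2\le2$ implies $\|f-f'\|\le R$. Then there is a $(k+1)$-sparse partition on $Y$ of radius at most $R+\varepsilon$.*

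*Proof.* Tile $\mathbb R^k$ by cubes of side $k^{-1/2}$, and use the standard triangulation with $k!$ simplices per cube. For each vertex $z$ within distance one of a point of $h(Y)$, choose such a point $h(f_z)$, and choose $g_z\in S$ within $\varepsilon$ of $f_z$.

Let $\lambda_g(f)$ be the sum of the barycentric coordinates of $h(f)$ over the vertices $z$ with $g_z=g$. This map is continuous and $(k+1)$-sparse. If the coordinate at $z$ is positive, then $\|h(f)-z\|_2\le1$. Hence $\|h(f)-h(f_z)\|_2\le2$, and $\|f-g_z\|\le R+\varepsilon$. ∎

For $m\ge3$, call a continuous map $\psi$ from $Y_\varepsilon$ to a Hilbert space an *$(m,R)$-sketch* if:

- its image is covered by at most $e^m$ closed unit balls, and
- $\|\psi(f)-\psi(f')\|\le10$ implies $\|f-f'\|\le R$.

**Lemma B.2.** *An $(m,R)$-sketch yields a $Cm$-sparse partition $\lambda$ on $Y_\varepsilon$ of radius at most $R+\varepsilon$. Moreover, $Y_\varepsilon$ is a union of at most $\exp(Cm\log m)$ sets on each of which $\|\lambda(f)-\lambda(f')\|_1\le1/200$.*

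*Proof.* By Johnson and Lindenstrauss (1984), the centers of the balls admit a map $\pi$ to $\mathbb R^k$, with $k\le Cm$, such that
$$\tfrac12\|z-z'\|\le\|\pi z-\pi z'\|_2\le\|z-z'\|.$$
Kirszbraun's theorem extends $\pi$ to a 1-Lipschitz map on the Hilbert space. Put $h=\pi\circ\psi$.

Suppose $\|h(f)-h(f')\|_2\le2$, and let $z,z'$ be centers within distance one of $\psi(f),\psi(f')$. Then $\|\pi z-\pi z'\|_2\le4$, so $\|z-z'\|\le8$ and $\|\psi(f)-\psi(f')\|\le10$. Thus Lemma B.1 applies.

The set $h(Y_\varepsilon)$ is covered by $e^m$ unit balls, so it meets at most $e^m(2\sqrt k+2)^kk!$ simplices. Each simplex is covered by $C^k$ sets of $\ell_1$-diameter at most $1/200$ in barycentric coordinates. Their preimages under $h$ are the required sets. ∎

### B.2 Sketches for $1\le p\le2$

By Schoenberg (1938), there is a map $\iota$ from $L_p$ to a Hilbert space with $\|\iota f-\iota f'\|^2=\|f-f'\|^p$. Put $\psi=\varepsilon^{-p/2}\iota$. The unit balls around $\psi(S)$ cover $\psi(Y_\varepsilon)$, and $10^{2/p}\le100$. Hence $\psi$ is an $(s,100\varepsilon)$-sketch.

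### B.3 Sketches for $2<p<\infty$

By scaling, assume $\varepsilon=1$.

**The initial sketch.** Bourgain (1985) gives a probability distribution $(w_E)$ on the nonempty subsets $E\subseteq S$ such that the map $\psi(f)=(\sqrt{w_E}\operatorname{dist}(f,E))_E$ satisfies
$$\|\psi(g)-\psi(g')\|_2\ge\|g-g'\|/(Cs)\qquad\text{for }g,g'\in S.$$
This map is 1-Lipschitz on all of $X_p$. It is therefore an $(s,R_0)$-sketch with $R_0=12Cs+2$.

**Improving a sketch.** We claim that an $(m,R)$-sketch with $m\ge s$ and $R\ge1$ yields a $(Cm\log m,\,A_pR^{1-2/p})$-sketch, where $A_p\ge1$ depends only on $p$.

Take $\lambda$ from Lemma B.2. Its radius is at most $2R$. Intersect the sets from that lemma with the unit balls around the points of $S$. This covers $Y_1$ by $\exp(Cm\log m)$ *cells* of diameter at most 2, on each of which $\lambda$ varies by at most $1/200$ in $\ell_1$.

The Mazur map $\mathcal M(f)=\operatorname{sign}(f)|f|^{p/2}$ sends $L_p$ continuously to $L_2$. For real numbers,
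$$
2^{1-p/2}|a-a'|^{p/2}\le|\mathcal M(a)-\mathcal M(a')|\le\tfrac p2|a-a'|\,(|a|+|a'|)^{p/2-1}.
$$
Integrating and using Hölder's inequality gives
$$
2^{1-p/2}\|f-f'\|^{p/2}\le\|\mathcal Mf-\mathcal Mf'\|_{L_2}\le\tfrac p2\|f-f'\|\,(\|f\|+\|f'\|)^{p/2-1}.\tag{2}
$$

Put $\sigma=20p(4R)^{p/2-1}$. The Gaussian kernel is positive definite, so there is a continuous map $G$ from $L_2$ to a Hilbert space with $\langle Ga,Ga'\rangle=\exp(-\|a-a'\|_{L_2}^2/\sigma^2)$. Define
$$
\psi(f)=10\,\Big(\sqrt{\lambda_g(f)}\;G\mathcal M(f-g)\Big)_{g\in S}.
$$
Then $\|\psi(f)-\psi(f')\|^2=200(1-\omega)$, where
$$
\omega=\sum_g\sqrt{\lambda_g(f)\lambda_g(f')}\;e^{-D_g^2/\sigma^2},\qquad D_g=\|\mathcal M(f-g)-\mathcal M(f'-g)\|_{L_2}.
$$

Suppose $f,f'$ lie in one cell. By (2), every nonzero term has $D_g\le\sigma/20$. Also,
$$\sum_g\sqrt{\lambda_g(f)\lambda_g(f')}\ge1-\tfrac12\|\lambda(f)-\lambda(f')\|_1\ge1-\tfrac1{400}.$$
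Hence $\omega\ge1-1/200$, and each cell is mapped into a unit ball.

Now suppose $\|\psi(f)-\psi(f')\|\le10$. Then $\omega\ge1/2$, so $D_g\le\sigma$ for some $g$. By (2),
$$\|f-f'\|\le(2^{p/2-1}\sigma)^{2/p}=A_pR^{1-2/p}.$$
This proves the claim.

**Iteration.** After $J=\lceil\frac p2\log\log R_0\rceil$ steps we have an $(m_J,R_J)$-sketch with
$$
\log R_J\le\tfrac p2\log A_p+(1-2/p)^J\log R_0\le\tfrac p2\log A_p+1 .
$$
The sizes satisfy $m_0=s$ and $\log m_{j+1}=\log m_j+\log(C\log m_j)$. For $s$ large in terms of $p$, induction gives $\log m_j\le2\log s$ for all $j\le J$. Hence
$$m_J\le s(2C\log s)^J\le s\exp\!\big(C_p(\log\log s)^2\big).$$
Enlarging $C_p$ covers the remaining values of $s$.

### B.4 Sketches for $p=\infty$

For $f\in Y_\varepsilon$, let $\nu(f)\in\Delta(S)$ have coordinates proportional to $(\varepsilon-\|f-g\|)_+$. Let $P$ be the $S\times S$ matrix with $P_{ug}=1$ if $\|u-g\|<2\varepsilon$, and $P_{ug}=0$ otherwise. Put $\beta=s+4$ and
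$$
q(\nu)_u=\frac{e^{\beta(P\nu)_u}}{\sum_{u'}e^{\beta(P\nu)_{u'}}},\qquad\psi(f)=10\sqrt{q(\nu(f))},
$$
with the square root taken coordinatewise. The map $\psi$ is continuous.

**Separation.** We have $(P\nu(f))_u=1$ if $\|u-f\|<\varepsilon$, and some $u\in S$ satisfies this. We have $(P\nu(f))_u=0$ if $\|u-f\|\ge3\varepsilon$. So $q(\nu(f))$ has mass at most $|S|e^{-\beta}\le e^{-4}$ outside the open $3\varepsilon$-ball around $f$.

If $\|f-f'\|>6\varepsilon$, the balls around $f$ and $f'$ are disjoint. By Cauchy–Schwarz, $\langle\psi(f),\psi(f')\rangle\le200e^{-2}<50$. Hence $\|\psi(f)-\psi(f')\|>10$.

**Covering.** We use Maurey's empirical method. Fix $\nu\in\Delta(S)$, and let $\hat\nu$ be the empirical distribution of $k=\lceil13\beta^2\rceil$ independent samples from $\nu$. Put $\xi=\beta P(\hat\nu-\nu)$ and $q=q(\nu)$. Then
$$
\operatorname{KL}\big(q\,\|\,q(\hat\nu)\big)=\log\sum_uq_ue^{\xi_u}-\sum_uq_u\xi_u .
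$$
Each $\xi_u$ has mean zero, and Hoeffding's lemma gives $\mathbb Ee^{\xi_u}\le e^{\beta^2/(8k)}$. By Jensen's inequality, the expected divergence is at most $\beta^2/(8k)\le1/100$.

Since $\|\sqrt q-\sqrt{q'}\|_2^2\le\operatorname{KL}(q\|q')$, some $\hat\nu$ satisfies $10\|\sqrt q-\sqrt{q(\hat\nu)}\|_2\le1$. There are at most $|S|^k\le e^{Cs^3}$ possible $\hat\nu$. Thus $\psi$ is a $(Cs^3,6\varepsilon)$-sketch.

### B.5 Proof of Proposition 6.2

For each $j\in\mathbb Z$, Lemma B.2 and the sketches above give a partition $\lambda^{(j)}$ on $Y_{2^{j+1}}$ with the stated sparsity and radius at most $C_p2^{j+1}$. Put
$$
E(f)=\operatorname{dist}(f,S)+\delta,\qquad\chi_j(f)=\big(1-|\log_2E(f)-j|\big)_+ .
$$
The $\chi_j$ form a locally finite partition of unity on $X_p$, and at most two are nonzero at any point. The closed support of $\chi_j$ lies in $Y_{2^{j+1}}$. Hence $\lambda=\sum_j\chi_j\lambda^{(j)}$ is continuous, with at most twice the sparsity. Finally, $\chi_j(f)>0$ implies $2^{j+1}<4E(f)$, which gives the radius bound. ∎

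## C Remaining proofs

### C.1 Proof of Proposition 6.1

**A family of targets.** Put $q=\lceil\log_2(64A)\rceil$, $J=\lfloor cW\rfloor$ and $\ell=\lfloor cL/q\rfloor$, for a small constant $c$. The hypotheses ensure $J,\ell\ge2$. For $1\le j\le J$, call $[(j-1)/J,(j-\frac12)/J]$ the $j$-th *block*.

Let $y(x_1)$ rise linearly from $0$ to $\ell$ on the first half of each block, return linearly to $0$ on the second half, and vanish elsewhere. Put $\varphi_i(y)=(1-2|y-i+\frac12|)_+$. For $a\in[-1,1]^{J\times\ell}$, define
$$
f_a(x)=\sum_{i=1}^\ell\operatorname{med}\big(a_{ji},\,-\varphi_i(y(x_1)),\,\varphi_i(y(x_1))\big)
$$
when $x_1$ is in block $j$, and $f_a(x)=0$ outside the blocks.

The map $a\mapsto f_a$ is odd, and $\|f_a-f_{a'}\|_\infty\le\|a-a'\|_\infty$. The blocks have total length $1/2$, and each $\varphi_i$ has mean $1/2$ on its support. So if at least half of the entries of $a$ are $\pm1$, then $\|f_a\|\ge\|f_a\|_{L_1}\ge1/8$.

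**Approximation by competitors.** Round the entries of $a$ to $q$ bits, with error at most $2^{1-q}$, and call the result $a'$. Encode row $j$ of $a'$ as a number $w_j\in[0,1]$, as in Appendix A.1.

One hidden layer of size $O(J)$ computes both $y(x_1)$ and a piecewise linear function equal to $w_j$ on block $j$. Unpacking $q\ell$ bits and forming the sum above takes size and depth $O(q\ell)$. Outside the blocks every $\varphi_i$ vanishes, so this network computes $f_{a'}$ exactly. Its weights are bounded by $CJ\ell$. For small $c$ we therefore have $f_{a'}\in\mathcal N$, and $\operatorname{dist}(f_a,\mathcal N)\le1/(32A)$. An $A$-competitive assignment thus has error at most $1/16$ at every $f_a$.

**The obstruction.** Suppose such an assignment $\Phi$ has size $M\le J\ell/2$. Let $V\subseteq\mathbb R^{J\ell}$ consist of the values of polynomials of degree at most $M$ at $J\ell$ distinct points. Then $\dim V=M+1$, and every nonzero $v\in V$ has at least $J\ell/2$ nonzero entries.

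By compactness, there is $\eta>0$ such that every unit vector $v\in V$ has at least $J\ell/2$ entries of magnitude at least $\eta$. Let $a(v)$ be $v/\eta$ truncated entrywise to $[-1,1]$. The map $v\mapsto f_{a(v)}$ is continuous and odd, and $\|f_{a(v)}\|\ge1/8$.

By the Borsuk–Ulam theorem, $\Phi(f_{a(v)})=\Phi(-f_{a(v)})$ for some $v$. The error at one of these two targets is then at least $1/8$, a contradiction. ∎

### C.2 Proof of Proposition 6.4

Truncate the output of every network to $[-1,1]$. This does not increase its distance to any target with $|f|\le1$. The resulting class has pseudo-dimension $D\le CWL\log W$ (Bartlett et al., 2019). It therefore contains a $\delta$-net $S$ in $L_2$, and hence in $L_p$, with $\log|S|\le CD\log(2/\delta)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Fix weights $\theta_g$ for each $g\in S$.

Apply Proposition 6.2, and define $\mu_t,g_t,\alpha_t$ as in Appendix A.2. Run $m$ copies of the architecture in parallel. Give copy $t$ the weights $\min(1,2m\mu_t)\theta_{g_t}$, which are zero where $\mu_t=0$. Truncate its output and multiply it by $\alpha_t$.

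All weights are continuous in $f$. The sum of the outputs is $\sum_t\alpha_tg_t$, which is within $R_\lambda(f)$ of $f$ by convexity. The size is $O(mW)$ and the depth is $L+O(1)$. ∎

### C.3 Proof of Theorem 7.2

Let $S$ be as in Lemma 5.1, so that $K\subseteq Y_{3\varepsilon}$. If $a(f)=a(f')$, then $\|f-f'\|\le2\varepsilon$. Hence $\|a(f)-a(f')\|_2$ is bounded away from zero on the compact set of pairs in $K$ with $\|f-f'\|\ge3\varepsilon$.

A suitable multiple $h$ of $a$ therefore satisfies the hypothesis of Lemma B.1 with $R=3\varepsilon$. We obtain an $(m+1)$-sparse partition on $K$ of radius at most $6\varepsilon$. Theorem 5.2 gives the stated size and error at most $19\varepsilon$. ∎
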